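# How Much Does a Short Plan Help? – A Parameterized Approximation Analysis

Claude

*Autonomous unpublished manuscript*

## Abstract

Bäckström, Chen, Jonsson, Ordyniak and Szeider classified the parameterized complexity of deciding whether a SAS⁺ instance has a plan of length $k$. We ask how short a plan can be *found* in fixed-parameter time when one of length $k$ is known to exist. Assuming FPT ≠ W[1], we determine which computable length bounds $g(k)$ can be met, and whether any plan can be found at all. We do so for every combination of the restrictions P, U, B and S and for every limit on the numbers of preconditions and effects.

The main finding is an exponential threshold. For delete-free planning with a fixed number of effects per action, length $O(2^{\varepsilon k})$ can be reached in polynomial time for every fixed $\varepsilon>0$. Every computable bound $2^{o(k)}$ is W[1]-hard, already with two preconditions and one effect. If deletes are allowed, every computable bound is W[1]-hard for Boolean actions with one precondition and one effect, although some plan can still be found in fixed-parameter time.

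## 1 Introduction

Bylander (1994) classified STRIPS planning by the numbers of preconditions and effects, and Bäckström and Nebel (1995) classified SAS⁺ planning by the restrictions P, U, B and S. Bäckström et al. (2012) returned to both schemes with the plan length $k$ as a parameter. They found that planning is W[2]-complete in general, W[1]-complete for unary actions (U), and fixed-parameter tractable for post-unique actions (P). Bäckström, Jonsson, Ordyniak and Szeider (2015) settled the remaining case, and Kronegger, Pfandler and Pichler (2013) studied further parameters.

These results concern plans that meet the length limit exactly. The W[1]-hardness proof for unary planning shows how much this can matter. It encodes a clique of size $r$ as a plan of length $7\binom r2+r$. Yet its instances have a plan of length at most $9\binom r2$ as soon as every two parts of the graph are joined by an edge, and that plan is easy to write down. The proof thus says nothing against a planner whose output may be 30% too long. Most planners accept far greater losses. We therefore ask: if a plan of length $k$ exists, how short a plan can be found in time $f(k)n^{O(1)}$?

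Assuming FPT ≠ W[1], the classes of the two schemes show four kinds of behaviour.

1. A shortest plan can be found. These are the known tractable cases.
2. Length $O(2^{\varepsilon k})$ can be reached for each fixed $\varepsilon>0$, even in polynomial time, but no computable bound $2^{o(k)}$ can. This holds for actions with no preconditions and a fixed number $m_e\ge3$ of effects.
3. Some plan can be found, but no computable function of $k$ can be guaranteed to bound its length. This holds for the class used in the hardness proof just mentioned.
4. It is not possible to guarantee any plan.

The second behaviour also occurs for delete-free planning with a fixed number of effects when two or more preconditions are allowed. There it determines how well the heuristic $h^+$ can be approximated as a function of its own value. We are not aware of an earlier problem for which an exponential parameterized approximation guarantee has been shown to be optimal.

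Earlier lower bounds on approximating plan length (Jonsson 1999), $h^+$ (Betz and Helmert 2009) and the length of Horn proofs (Alekhnovich et al. 2001) concern polynomial time, with ratios that are constant or depend on the instance size. In the parameterized setting, Karthik, Laekhanukit and Manurangsi (2019) excluded every computable ratio for Set Cover. Lin and Zheng (2026) and Guruswami and Ren (2026) have since obtained nearly logarithmic ratios. These results carry over to planning with unboundedly many effects. They do not reach bounded effects, since Set Cover with sets of bounded size is fixed-parameter tractable.

Our main reduction builds on two earlier ideas. Marx (2013) created gaps by testing a solution under hash functions, one of which is injective on it. Alekhnovich and Razborov (2008) and Eickmeyer, Grohe and Grüber (2008) amplified gaps by stacking layers. In their circuit problems only the true inputs are counted, so tests are free. In a plan every test costs actions. We overcome this by letting each selected vertex bring its own few tests, whose number does not depend on the gap.

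Sections 2 and 3 give the definitions. Section 4 proves the lower bounds and Section 5 presents the algorithms. Section 6 assembles the classification, and Section 7 discusses consequences and open questions.

## 2 Parameterized Complexity

We use the standard notions (Downey and Fellows 1999) and write $[m]=\{1,\dots,m\}$. An *FPT algorithm* runs in time $f(k)n^{O(1)}$, where $n$ is the input size, $k$ is the parameter and $f$ is computable. Throughout, $f$ denotes a computable function that may differ between statements. A *parameterized reduction* is a many-one reduction computed by an FPT algorithm, with the new parameter bounded by a computable function of the old one.

Our reductions start from the following W[1]-complete problem (Pietrzak 2003).

> **Partitioned Clique**
> *Instance:* An $r$-partite graph $\Gamma=\langle W,E\rangle$ with nonempty parts $W_1,\dots,W_r$, where $r\ge2$.
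> *Parameter:* $r$.
> *Question:* Does $\Gamma$ have an $r$-clique?

Distinguishing two disjoint sets of instances is *W[1]-hard* if a parameterized reduction sends the yes-instances of this problem to the first set and the no-instances to the second.

A *bound* is a computable function $g$ on the positive integers with $g(k)\ge k$. It is *exponential* if there is an $\varepsilon>0$ such that $g(k)\ge2^{\varepsilon k}$ for all sufficiently large $k$. Faster-growing bounds thus count as exponential too.

**Proposition 1** (Karthik, Laekhanukit and Manurangsi 2019). *For every bound $g$, it is W[1]-hard to distinguish set systems that have a hitting set of size at most $k$ from those that have none of size at most $g(k)$.*

## 3 Planning Framework

A SAS⁺ instance $\mathbb P=\langle V,D,A,I,G\rangle$ has variables $V$, a finite domain $D$, actions $A$, an initial state $I\in D^V$ and a goal $G$. The goal is a partial state, and so are the precondition $\mathrm{pre}(a)$ and the effect $\mathrm{eff}(a)$ of each action $a$. The symbol $\mathbf u$ marks undefined entries. We write an action as *precondition* $\Rightarrow$ *effect*, listing only the defined entries.

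An action is valid in the states that agree with its precondition, and it overwrites the variables on which its effect is defined. A *plan* is a sequence of successively valid actions leading from $I$ to a state that agrees with $G$. Let $\mathrm{opt}(\mathbb P)$ be the length of a shortest plan, or $\infty$ if there is none.

The four restrictions are as follows.

- **P:** No two actions assign the same value to the same variable.
- **U:** Each action has an effect on exactly one variable.
- **B:** $|D|=2$.
- **S:** All actions that have a precondition but no effect on a variable require the same value of it.

We write $m_p$ and $m_e$ for upper limits on the numbers of preconditions and effects per action.

An instance is *delete-free* if $D=\{0,1\}$ and every defined entry of a precondition, an effect or the goal is 1. In such an instance we discard the variables that are initially 1 and treat preconditions, effects and the goal as sets. The heuristic value $h^+$ of a STRIPS instance is the optimum of its delete-free relaxation.

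The object of study is the following gap problem, in the sense of Chen, Grohe and Grüber (2006).

> **$g$-Gap Planning**
> *Instance:* A pair $\langle\mathbb P,k\rangle$ such that $\mathrm{opt}(\mathbb P)\le k$ or $\mathrm{opt}(\mathbb P)>g(k)$.
> *Parameter:* $k$.
> *Question:* Is $\mathrm{opt}(\mathbb P)\le k$?

In **∞-Gap Planning** the second alternative is $\mathrm{opt}(\mathbb P)=\infty$.

A *planner* for a class takes $\langle\mathbb P,k\rangle$, with $\mathbb P$ in the class, and returns a plan whenever $\mathrm{opt}(\mathbb P)\le k$. It is a *$g$-planner* if this plan has length at most $g(k)$. Since plans can be verified, an FPT $g$-planner solves $g$-Gap Planning, and any FPT planner solves ∞-Gap Planning. We assign classes to four levels.

- **Shortest:** There is an FPT $g$-planner for $g(k)=k$.
- **Exponential:** There is a polynomial-time $g$-planner for every exponential bound $g$, and $g$-Gap Planning is W[1]-hard for every other bound.
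- **Some:** There is an FPT planner, but $g$-Gap Planning is W[1]-hard for every bound $g$.
- **None:** ∞-Gap Planning is W[1]-hard.

If FPT ≠ W[1], no class has two levels.

We also need the observation that planning without preconditions is delete-free planning read backwards. It is a form of the regression used by Bylander (1994); see also Suda (2013). Let $\mathbb P$ have no preconditions, and let $V_G$ be the set of variables with a defined goal. For $a\in A$ put

$$a^+=\{v\in V_G\mid \mathrm{eff}(a)[v]=G[v]\},\qquad a^-=\{v\in V_G\mid \mathrm{eff}(a)[v]\notin\{G[v],\mathbf u\}\}.$$

Let $\mathbb P^{\rm rev}$ be the delete-free instance over $V_G$ in which $a$ has precondition $a^-$ and effect $a^+$. Its goal is $V_0=\{v\in V_G\mid I[v]\ne G[v]\}$.

**Lemma 1.** *A sequence is a plan for $\mathbb P$ if and only if its reverse is a plan for $\mathbb P^{\rm rev}$.*

*Proof.* A variable ends with its goal value exactly when every wrong value it receives, initially or from an action, is followed by an assignment of the goal value. Hence $\langle a_1,\dots,a_\ell\rangle$ is a plan for $\mathbb P$ exactly when $V_0\subseteq\bigcup_j a_j^+$ and $a_i^-\subseteq\bigcup_{j>i}a_j^+$ for all $i$. These conditions say that the reverse is a plan for $\mathbb P^{\rm rev}$. ∎

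## 4 Hardness Results

We first construct the hash functions (Sec. 4.1), then use them to create a gap in a system of rules (Sec. 4.2), and then turn the rules into actions (Sec. 4.3). The results for level None are simpler and independent of this (Sec. 4.4).

### 4.1 Hash Functions

Any $m$ non-injective functions all have collisions within a common set of at most $2m$ points. A fixed family that handles all sets of size $h$ must therefore grow with $h$. We instead attach $3r+1$ functions to each point, whatever $h$ is, so that a larger set brings more functions with it. The proof uses generic polynomials in place of random functions, in the spirit of Bukh (2015).

**Lemma 2.** *Given integers $r\ge2$ and $h\ge1$ and a nonempty finite set $W$, let $B=3r+1$. In time $f(r,h)|W|^{O(1)}$ one can compute a set $Q$ with $|Q|^r\le f(r,h)|W|$ and functions $H_{v,b}:W\to Q$, for $v\in W$ and $b\in[B]$, with the following property.*

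> $(*)$ *If $S,T\subseteq W$, $1\le|S|\le h$ and $|T|\le2|S|$, then $H_{v,b}$ is injective on $T$ for some $v\in S$ and $b\in[B]$.*

*Proof.* Let $K$ be the algebraic closure of $\mathbb F_2$. We use two standard facts.

- If $Z\subseteq K^a\times K^{a'}$ is constructible and all its fibres over $K^a$ have dimension at most $\delta$, then $Z$ and the Zariski closure of its projection to $K^{a'}$ have dimension at most $a+\delta$ (Shafarevich 2013).
- The first-order theory of $K$ is decidable (Marker 2002).

Let $\mathcal P$ be the space of polynomials over $K$ in $x_1,\dots,x_r,y_1,\dots,y_r$ of total degree at most $h$, and let $M=\dim\mathcal P$. A *pattern* consists of a number $s\in[h]$ and two maps $\alpha,\beta:[s]\times[B]\to[2s]$. For a given pattern, let $Z$ be the set of tuples

$$(v_1,\dots,v_s,\ u_1,\dots,u_{2s},\ P_1,\dots,P_B)\in(K^r)^{3s}\times\mathcal P^B$$

such that

1. the $v_i$ are pairwise distinct, and $u_{\alpha(i,b)}\neq u_{\beta(i,b)}$ for all $i$ and $b$;
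2. $P_b(v_i,u_{\alpha(i,b)})=P_b(v_i,u_{\beta(i,b)})$ for all $i$ and $b$.

This set is constructible. Call $(P_1,\dots,P_B)$ *good* if it occurs in $Z$ for no pattern.

*A good tuple exists.* Fix a pattern and points satisfying condition 1. Condition 2 is then a system of $Bs$ homogeneous linear equations on $\mathcal P^B$. We show that they are independent. Equations with different $b$ concern different polynomials, so fix $b$ and consider one index $i$. For each $j\ne i$ choose a coordinate $c_j$ in which $v_j$ and $v_i$ differ. Choose also a coordinate $c$ in which $u_{\alpha(i,b)}$ and $u_{\beta(i,b)}$ differ. The polynomial

$$y_c\prod_{j\ne i}\bigl(x_{c_j}-v_j[c_j]\bigr)$$

has degree $s\le h$. It violates equation $(i,b)$ and satisfies equation $(j,b)$ for every $j\neq i$. This proves independence.

Every nonempty fibre of $Z$ over $K^{3rs}$ thus has dimension $BM-Bs$. The closure of the projection of $Z$ to $\mathcal P^B$ therefore has dimension at most

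$$3rs+BM-Bs=BM-s<BM.$$

There are finitely many patterns, so these projections do not cover $\mathcal P^B$.

*A good tuple can be computed.* The coefficients of any tuple lie in some finite field $\mathbb F_{2^t}=\mathbb F_2(\theta)$. Its goodness is expressed by a first-order sentence about $K$ that quantifies over a root of the minimal polynomial of $\theta$. The choice of root does not matter, because automorphisms of $K$ preserve goodness. We can thus test the tuples over $\mathbb F_2,\mathbb F_4,\mathbb F_8,\dots$ until a good one appears, say over $\mathbb F_{2^t}$. Both $t$ and the time spent are computable from $r$ and $h$.

*The functions.* Let $Q$ be the smallest extension field of $\mathbb F_{2^t}$ with $|Q|^r\ge|W|$. Then $|Q|^r\le2^{tr}|W|$, and $Q$ can be built by exhaustive search in time polynomial in $|Q|$. Identify $W$ with a subset of $Q^r\subseteq K^r$ and put $H_{v,b}(u)=P_b(v,u)$.

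Suppose that $S$ and $T$ violate $(*)$. List $S$ as $v_1,\dots,v_s$ and $T$ as $u_1,\dots,u_{2s}$, repeating elements of $T$ if necessary. Choosing a collision in $T$ for each $H_{v_i,b}$ gives a pattern for which conditions 1 and 2 hold. This contradicts goodness. ∎

### 4.2 Rule Systems

A *rule system* consists of a finite set $X$ of *atoms*, a *target* $z\in X$, and *rules* $x\leftarrow Y$ with $x\in X$ and $Y\subseteq X\setminus\{x\}$. The elements of $Y$ are the *premises*. A *support* is a set $C\subseteq X$ that contains $z$ and in which every $x\in C$ has a rule $x\leftarrow Y$ with $Y\subseteq C$.

The system is *binary* if all rules have at most two premises. It is *acyclic* if $X$ can be ordered so that, in every rule $x\leftarrow Y$, the premises precede $x$.

**Lemma 3.** *There is a computable function $c$ for which the following holds. Given an instance $\langle\Gamma,r\rangle$ of Partitioned Clique and an integer $d\ge1$, one can construct in time $f(r,d)|W|^{O(1)}$ two binary rule systems: an acyclic system $\Sigma$, and a system $\Sigma^\circ$ in which every rule has a premise. They satisfy:*

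1. *If $\Gamma$ has an $r$-clique, then $\Sigma$ has a support of size at most $c(r)\,d$, and $\Sigma^\circ$ has one of size at most $c(r)$.*
2. *Otherwise, every support of either system has more than $2^d$ atoms.*

*Proof.* Apply Lemma 2 with $h=2^d$. We first allow rules with many premises. Besides $z$, the system $\Sigma$ has three kinds of atoms:

- a *vertex atom* $x_\ell(v)$ for $0\le\ell\le d$ and $v\in W$;
- a *test atom* $x_\ell(v,b)$ for $\ell\in[d]$, $v\in W$ and $b\in[B]$;
- a *pair atom* $x_\ell(v,b,i,j,q,q')$ for each test atom, $1\le i<j\le r$ and $q,q'\in Q$.

It has five kinds of rules, where $\ell\in[d]$, $v\in W$ and $b\in[B]$:

1. $z\leftarrow\{x_d(v)\}$.
2. $x_\ell(v)\leftarrow\{x_\ell(v,1),\dots,x_\ell(v,B)\}$.
3. $x_\ell(v,b)\leftarrow\{x_\ell(v,b,i,j,q_i,q_j)\mid i<j\}$, for every $(q_1,\dots,q_r)\in Q^r$.
4. $x_\ell(v,b,i,j,H_{v,b}(u),H_{v,b}(u'))\leftarrow\{x_{\ell-1}(u),x_{\ell-1}(u')\}$, for every edge $\{u,u'\}$ with $u\in W_i$, $u'\in W_j$ and $i<j$.
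5. $x_0(v)\leftarrow\varnothing$.

The system $\Sigma^\circ$ uses the same hash functions but has only the layer $\ell=1$. It identifies $x_0(v)$ with $x_1(v)$, uses $x_1(v)$ in the rules of kind 1, and omits the rules of kind 5. Since $|Q|^r\le f(r,h)|W|$, both systems can be built in the stated time.

Suppose that $\Gamma$ has a clique $w_1,\dots,w_r$ with $w_i\in W_i$. Take $z$ and, in every layer, the vertex atoms and test atoms of these vertices. For each chosen test atom $x_\ell(v,b)$, take also the premises of its rule with $q_i=H_{v,b}(w_i)$ for all $i$. The edges of the clique supply rules of kind 4 for these pair atoms, so we have a support. Each layer contributes at most $r\bigl(1+B+B\binom r2\bigr)$ atoms, a number that depends only on $r$.

Now suppose that $\Gamma$ has no $r$-clique and that $C$ is a support with $|C|\le h$. Put $S_\ell=\{v\mid x_\ell(v)\in C\}$. We claim that for $\ell\ge1$,

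$$S_\ell\neq\varnothing\quad\text{implies}\quad|S_{\ell-1}|>2|S_\ell|.\tag{1}$$

If (1) fails, then $(*)$ gives $v\in S_\ell$ and $b$ such that $H=H_{v,b}$ is injective on $S_{\ell-1}$. The only rule for $x_\ell(v)$ puts $x_\ell(v,b)$ in $C$. Hence there is a tuple $(q_1,\dots,q_r)$ with $x_\ell(v,b,i,j,q_i,q_j)\in C$ for all $i<j$. Each of these pair atoms has a rule of kind 4 with premises in $C$. This gives an edge $\{u_{ij},u_{ji}\}$ with

$$u_{ij}\in W_i\cap S_{\ell-1},\quad u_{ji}\in W_j\cap S_{\ell-1},\quad H(u_{ij})=q_i,\quad H(u_{ji})=q_j.$$

For fixed $i$, the vertices $u_{ij}$ with $j\ne i$ all have hash value $q_i$, so they coincide. The resulting $r$ vertices form a clique. This contradiction proves (1).

In $\Sigma$, the set $S_d$ is nonempty because $z\in C$. Applying (1) $d$ times gives $|S_0|>2^d=h$, which is impossible. In $\Sigma^\circ$ we have $S_0=S_1\ne\varnothing$, which contradicts (1) directly.

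Finally we make the systems binary. Repeatedly replace a rule $x\leftarrow\{y_1,\dots,y_m\}$ with $m\ge3$ by $x\leftarrow\{y_1,x'\}$ and $x'\leftarrow\{y_2,\dots,y_m\}$, where $x'$ is a fresh atom. This preserves acyclicity. Removing the fresh atoms from a new support leaves an old support, so the lower bound survives. An old support extends to a new one with at most $\max\{B,\binom r2\}$ fresh atoms per atom, so the upper bounds hold for a suitable $c$. ∎

### 4.3 Gaps in Plan Length

A support of $\Sigma^\circ$ justifies its atoms in a circle. A plan can imitate this by setting variables first and justifying them only when it resets them. Resetting variables to meet the goal is the clean-up device of Bäckström et al. (2012). The next theorem strengthens their Theorem 2 from exact solution to every computable bound.

**Theorem 1.** *For every bound $g$, $g$-Gap Planning is W[1]-hard under restrictions U, B and S, even with $m_p=1$.*

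*Proof.* Given $\langle\Gamma,r\rangle$, let $k=5c(r)+1$, choose $d$ with $2^d\ge g(k)$, and construct $\Sigma^\circ$. Write each rule $\rho$ as $x\leftarrow\{y,y'\}$, where possibly $y=y'$.

We use a variable $v_x$ for each atom, two variables $v_\rho$ and $v'_\rho$ for each rule, and one further variable $v_*$. All are Boolean and initially 0. The goal requires $v_*=1$, all $v_x=0$ and all $v_\rho=0$. There are five kinds of actions:

1. $\Rightarrow v_x=1$, for each atom $x$.
2. $v_z=1\Rightarrow v_*=1$.
3. $v_y=1\Rightarrow v_\rho=1$ and $v_{y'}=1\Rightarrow v'_\rho=1$, for each rule $\rho$ with premises $y,y'$.
4. $v_\rho=1\Rightarrow v_x=0$, for each rule $\rho$ for $x$.
5. $v'_\rho=1\Rightarrow v_\rho=0$, for each rule $\rho$.

Every action has one effect and at most one precondition. Restriction S holds because all preconditions have the value 1.

Let $C$ be a support, and choose for each $x\in C$ a rule with premises in $C$. Apply the actions that belong to these atoms and rules, in the order of their kinds. This is a plan of length $5|C|+1$. Hence a clique gives $\mathrm{opt}\le k$.

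Conversely, take any plan, and let $C$ be the set of atoms $x$ such that $v_x$ is 1 at some time. The plan has at least $|C|$ actions, and $z\in C$. For $x\in C$, the variable $v_x$ must be reset, so $v_\rho$ is set for some rule $\rho$ of the form $x\leftarrow\{y,y'\}$. Setting it requires $y\in C$. The variable $v_\rho$ must be reset too, so $v'_\rho$ is set, which requires $y'\in C$. Thus $C$ is a support. If there is no clique, then $\mathrm{opt}>2^d\ge g(k)$. ∎

Without deletes the justification cannot be circular. We then use $\Sigma$, where each doubling of the lower bound costs $c(r)$ further actions.

**Theorem 2.** *Let $g$ be a bound that is not exponential. Then $g$-Gap Planning is W[1]-hard for*

1. *delete-free instances with $m_p=2$ and $m_e=1$;*
2. *instances under restriction B with $m_p=0$ and $m_e=3$.*

*Proof.* Given $\langle\Gamma,r\rangle$, write $c=c(r)$. Since $g$ is not exponential, some $k\ge c$ satisfies $g(k)<2^{k/(2c)}$. The least such $k$ is computable from $r$. Put $d=\lfloor k/c\rfloor$. Then $cd\le k$, and $d\ge k/(2c)$ gives $2^d>g(k)$. Construct $\Sigma$ for this $d$.

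For part 1, take the atoms as variables and $\{z\}$ as the goal. Turn each rule $x\leftarrow Y$ into an action with precondition $Y$ and effect $\{x\}$. As $\Sigma$ is acyclic, a support $C$ yields a plan of length $|C|$. Conversely, the atoms made true by a plan form a support no larger than the plan. A clique therefore gives $\mathrm{opt}\le k$, and otherwise $\mathrm{opt}>2^d>g(k)$.

For part 2, use the same variables. Initially $z$ is 0 and all others are 1, and the goal is that all are 1. Turn $x\leftarrow Y$ into an action without preconditions that sets $x$ to 1 and each $y\in Y$ to 0. The reversal of this instance is the instance of part 1, so Lemma 1 applies. ∎

With random hash functions, the gap in Theorem 1 can even grow with the instance size $n$.

**Proposition 2.** *Let $g$ be a bound and let $\gamma$ be a computable unbounded function from positive integers to positive integers. Suppose that the class of Theorem 1 has an FPT planner whose plans have length at most $g(k)n^{1/\gamma(k)}$. Then Partitioned Clique has a randomized FPT algorithm with one-sided error.*

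*Proof.* Let $N=|W|$, $q=\lceil N^{1/r}\rceil$, $B=8r$ and $h=\lfloor q^{1/4}/2\rfloor$. Draw all values $H_{v,b}(u)\in[q]$ independently and uniformly. If $|S|=s\le h$ and $|T|\le 2s$, then a given function has a collision on $T$ with probability at most $2s^2/q\le q^{-1/2}/2$. All $8rs$ functions attached to $S$ have one with probability at most $2^{-8rs}N^{-4s}$. For each $s$ there are at most $N^{3s}$ pairs $(S,T)$ with $T\neq\varnothing$. Thus $(*)$ holds with probability at least $1/2$.

Build $\Sigma^\circ$ from these functions, and from it the planning instance of Theorem 1. Since $q^r\le2^rN$, its size is $n\le f(r)N^e$ for an absolute constant $e$. By the proofs above, a clique always gives a plan of length at most some computable $k_0(r)$. If there is no clique and $(*)$ holds, every plan is longer than $h$.

Choose $k\ge k_0(r)$ with $\gamma(k)\ge8er$. Then

$$g(k)n^{1/\gamma(k)}\le g(k)f(r)N^{1/(8r)}\le h$$

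once $N$ exceeds a computable function of $r$. Smaller graphs are solved by brute force. For the others, run the planner and accept if it returns a plan of length at most $h$. ∎

### 4.4 Short Plan or No Plan

When actions can enforce an irrevocable choice of vertices, no hashing is needed.

**Theorem 3.** *∞-Gap Planning is W[1]-hard in each of the following cases:*

1. *under restrictions U and B;*
2. *under restrictions B and S, with $m_p=1$ and $m_e=2$;*
3. *under restriction U, with $m_p=1$ and unbounded domain size.*

*Proof.* For case 1, use variables $x_v$ for $v\in W$ and $y_i$ for $i\in[r]$, all initially 0. For each $v$, one action sets $x_v=1$ and requires $x_u=0$ for all $u\ne v$ not adjacent to $v$. Add the actions $x_v=1\Rightarrow y_i=1$ for $v\in W_i$. The goal is that all $y_i$ are 1. The vertices with $x_v=1$ are always pairwise adjacent, so any plan yields an $r$-clique. An $r$-clique yields a plan of length $2r$.

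For case 2, use variables $t_i$ for $i\in[r]$, initially 1. Use also variables $x_v$ for $v\in W$, $x_e$ for $e\in E$, and $y_{ij}$ for $i<j$, initially 0. For $v\in W_i$ introduce the action $t_i=1\Rightarrow t_i=0,\ x_v=1$. For each edge $e=\{u,v\}$ with $u\in W_i$, $v\in W_j$ and $i<j$, introduce

$$x_u=1\Rightarrow x_e=1,\qquad x_e=1\Rightarrow y_{ij}=1,\qquad x_v=1\Rightarrow x_e=0.$$

The goal requires all $y_{ij}=1$ and all $x_e=0$. All preconditions have the value 1, so S holds.

A plan selects at most one vertex in each part. For every $i<j$ it sets and resets $x_e$ for some edge between $W_i$ and $W_j$, so both ends of that edge are selected. Hence any plan yields an $r$-clique. An $r$-clique yields a plan of length $r+3\binom r2$.

For case 3, modify case 2 by taking the domain $W\cup\{0,1\}$ and dropping the variables $x_v$. Select $v\in W_i$ by the action $t_i=1\Rightarrow t_i=v$, and replace each precondition $x_v=1$ by $t_i=v$. The same argument applies. ∎

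## 5 Membership Results

We give two algorithms. The first uses dynamic programming over blocks of actions (Sec. 5.1), and the second uses colour-coding (Sec. 5.2).

### 5.1 Planning in Blocks

The additive heuristic (Bonet and Geffner 2001) achieves each precondition separately, and its estimate can double with each step of an optimal plan. We treat $w$ steps at a time, so that the length doubles only once per block. This is related to the way the $h^m$ heuristics treat several facts at a time (Haslum and Geffner 2000).

**Theorem 4.** *Let $m_e,w\ge1$. Given a solvable instance of size $n$ that has at most $m_e$ effects per action and either is delete-free or has no preconditions, one can compute in time $n^{O(m_ew)}$ a plan of length at most*

$$w\bigl(2^{\lceil\mathrm{opt}/w\rceil}-1\bigr).$$

*Proof.* By Lemma 1 we may assume that the instance is delete-free. Call a sequence *executable* if it can be applied in the initial state. A concatenation of executable sequences is executable, and it makes true everything that its parts make true.

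Let $L=\lceil\log_2n\rceil$, and call a set of variables *small* if it has at most $m_ewL$ elements. For an action sequence $\beta$, let $\mathrm{add}(\beta)$ be the union of its effects. Let $\mathrm{need}(\beta)$ be the set of variables that some action of $\beta$ requires and no earlier action of $\beta$ provides. A *block* is a sequence $\beta$ of 1 to $w$ actions for which $\mathrm{need}(\beta)$ is small.

Put $\mathrm{cost}_0(\beta)=\infty$ for all blocks. For small sets $Y$ and blocks $\beta$, define

$$\mathrm{cov}_i(Y)=\min\Bigl\{\sum_{\beta\in F}\mathrm{cost}_i(\beta)\ \Big|\ F\text{ is a set of blocks and }Y\subseteq\bigcup_{\beta\in F}\mathrm{add}(\beta)\Bigr\},$$

$$\mathrm{cost}_{i+1}(\beta)=|\beta|+\mathrm{cov}_i(\mathrm{need}(\beta)).$$

Here $\mathrm{cov}_i(\varnothing)=0$, and an empty minimum is $\infty$. By induction on $i$ and concatenation, each finite value is the length of an executable sequence that makes $Y$, respectively $\mathrm{add}(\beta)$, true.

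There are $n^{O(w)}$ blocks. Each value $\mathrm{cov}_i(Y)$ is the optimum of a weighted set cover problem, which dynamic programming over the $2^{|Y|}=n^{O(m_ew)}$ subsets of $Y$ solves. We compute the costs for all $i\le L$ and, if $G$ is small, the value $\mathrm{cov}_L(G)$.

We also compute a greedy plan by applying valid actions that make a new variable true for as long as possible. It has length at most $n$. We return the plan belonging to $\mathrm{cov}_L(G)$ if that is shorter, and the greedy plan otherwise. The total time is $n^{O(m_ew)}$.

Let $m=\lceil\mathrm{opt}/w\rceil$. If $m>L$, then $n\le2^m-1$ and the greedy plan is short enough. So assume $m\le L$, and cut an optimal plan into consecutive pieces $\beta_1,\dots,\beta_m$ of at most $w$ actions. This plan makes at most $m_ewL$ variables true. Thus $G$ is small and every $\beta_j$ is a block.

We show by induction on $j$ that $\mathrm{cost}_i(\beta_j)\le w2^{j-1}$ whenever $j\le i\le L$. The earlier pieces cover $\mathrm{need}(\beta_j)$, so

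$$\mathrm{cost}_i(\beta_j)\le w+\sum_{j'<j}\mathrm{cost}_{i-1}(\beta_{j'})\le w+w(2^{j-1}-1)=w2^{j-1}.$$

All the pieces together cover $G$, and hence $\mathrm{cov}_L(G)\le w(2^m-1)$. ∎

**Corollary 1.** *For fixed $m_e$, both classes of Theorem 4 have a polynomial-time $g$-planner for every exponential bound $g$.*

*Proof.* Let $g(k)\ge2^{\varepsilon k}$ for large $k$, and take $w=\lceil2/\varepsilon\rceil$. If $\mathrm{opt}\le k$, Theorem 4 gives length at most $2w\,2^{\varepsilon k/2}$. This is at most $g(k)$ for all $k$ above some constant. For smaller $k$, exhaustive search takes polynomial time. ∎

### 5.2 Colour-Coding

The next algorithm finds a plan for a class that includes that of Theorem 1. It guesses the shape of a short plan without identifying its variables. Each step is then carried out on all variables that could play the corresponding role.

**Theorem 5.** *For fixed $m_p$ and fixed domain size, planning under restriction U has an FPT planner. Its plans have length at most $k|V|$.*

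*Proof.* Let $\mathrm{var}(a)$ be the set of variables in the precondition or effect of $a$, and let $t=(m_p+1)k$. By Alon, Yuster and Zwick (1995), we can compute in FPT time a family of colourings $\chi:V\to[t]$ such that every set of at most $t$ variables is coloured injectively by one of them.

A *template* consists of a state $J_0\in D^{[t]}$ and unary actions $b_1,\dots,b_\ell$ over the variable set $[t]$, with $\ell\le k$, that are successively valid from $J_0$. Let $J_i$ be the state after $b_i$, and let $e_i\in[t]$ be the variable on which $b_i$ has its effect. The number of templates depends only on $k$. An action $a$ *matches* $b_i$ under $\chi$ if $\chi$ is injective on $\mathrm{var}(a)$ and renaming these variables to their colours turns $a$ into $b_i$.

Fix a colouring and a template. Call $Y\subseteq V$ *stable* if every $v\in Y$ satisfies the following.

1. $I[v]=J_0[\chi(v)]$ and $G[v]\in\{\mathbf u,J_\ell[\chi(v)]\}$.
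2. For every $i$ with $e_i=\chi(v)$, some action $a_{i,v}$ matches $b_i$, has its effect on $v$, and satisfies $\mathrm{var}(a_{i,v})\subseteq Y$.

Start from $V$ and repeatedly remove a variable that violates a condition. No member of a stable set is ever removed, so this finds the largest stable set $Y$ in polynomial time. The attempt *succeeds* if $Y$ contains every $v$ with $G[v]\notin\{\mathbf u,I[v]\}$. In that case we output $\ell$ rounds, where round $i$ applies $a_{i,v}$ once for each $v\in Y$ of colour $e_i$. The algorithm tries all colourings and templates until an attempt succeeds.

We first show that the output is a plan. We claim that after round $i$ every $v\in Y$ has the value $J_i[\chi(v)]$. For $i=0$ this is condition 1. Round $i$ changes only variables of colour $e_i$, and $a_{i,v}$ mentions no variable of that colour except $v$. When $a_{i,v}$ is applied, all its variables therefore still have their values from the end of round $i-1$. It is valid because $b_i$ is valid in $J_{i-1}$, and it gives $v$ the value $J_i[e_i]$. This proves the claim. At the end, the variables in $Y$ agree with the goal by condition 1. The others are unchanged and agreed with it from the start.

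It remains to show that some attempt succeeds if $\langle a_1,\dots,a_\ell\rangle$ is a plan with $\ell\le k$. The set $X=\bigcup_i\mathrm{var}(a_i)$ has at most $t$ elements, so some $\chi$ is injective on it. Renaming the plan, and the restriction of $I$ to $X$, gives a template; unused colours get arbitrary initial values. For this template $X$ is stable, and it contains every variable that has to change. ∎

## 6 Summary of Results

**Theorem 6.** *The classes in Tables 1–3 have the levels shown.*

| Restrictions | Exact problem (known) | Level |
|---|---|---|
| any set containing P | in FPT | Shortest |
| US, UBS | W[1]-complete | Some |
| U, UB | W[1]-complete | None |
| no restriction, B, S, BS | W[2]-complete | None |

*Table 1: The restrictions P, U, B and S.*

| | $m_e=1$ | $m_e=2$ | fixed $m_e\ge3$ | arbitrary $m_e$ |
|---|---|---|---|---|
| $m_p=0$ | Shortest | Shortest | Exponential | Some |
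| fixed $m_p\ge1$ | Some† | None | None | None |
| arbitrary $m_p$ | None | None | None | None |

*Table 2: Limits on preconditions and effects, for any fixed domain size of at least 2. For unbounded domains, the entry † becomes None and the others stay the same.*

| | fixed $m_e\ge1$ | arbitrary $m_e$ |
|---|---|---|
| $m_p\le1$ | Shortest | Some |
| fixed $m_p\ge2$, or arbitrary $m_p$ | Exponential | Some |

*Table 3: Delete-free planning.*

*Proof.* Hardness for Boolean instances extends to larger domains by adding unused values.

*Shortest.* The exact problem is in FPT under P (Bäckström et al. 2012), and for $m_p=0$ and $m_e\le2$ over arbitrary domains (Bäckström et al. 2015). These classes are closed under changing the initial state, so a plan can be found by repeatedly trying each first action.

For Table 3, take a node for each variable and a root. Represent each action by a further node, with an arc of cost 1 from its precondition (or from the root if it has none) and free arcs to its effects. Shortest plans correspond to cheapest arborescences from the root that reach the goal variables. If $\mathrm{opt}\le k$, there are at most $m_ek$ of these, so the directed version of the algorithm of Dreyfus and Wagner (1971) runs in FPT time.

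*Exponential.* These entries follow from Theorem 2 and Corollary 1.

*Some.* For US, UBS and the entry †, hardness is Theorem 1. Under U and S, a plan for any solvable instance can be generated in polynomial time (Bäckström and Nebel 1995). For the entry †, discard actions without effects and apply Theorem 5.

For the entries with arbitrary $m_e$, the greedy plan in the proof of Theorem 4 gives a planner, using Lemma 1 where needed. Hardness follows from Proposition 1 and the reduction in Theorem 1 of Bäckström et al. (2012). It has a goal variable for each set and, for each element, an action that makes the sets containing it true. These instances are delete-free and have no preconditions, and their optimum is the size of a smallest hitting set.

*None.* Case 1 of Theorem 3 covers U, UB and arbitrary $m_p$. Case 2 covers the last row of Table 1 and the entries of Table 2 with $m_p\ge1$ and $m_e\ge2$. Case 3 covers the entry † for unbounded domains. ∎

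Assuming FPT ≠ W[1], classes whose exact problems are all W[1]-complete thus fall into three different levels. The tables also give a role to S and B, which do not affect the parameterized complexity of the exact problem in these two schemes. For unary actions, adding S makes the difference between finding some plan and finding none. Adding B makes the same difference when the number of preconditions is fixed.

## 7 Discussion

The threshold also applies to admissible heuristics. Let $\lambda$ be computable and nondecreasing with $\lambda(m)/\log m\to\infty$. Suppose that a polynomial-time estimate $\hat h$ satisfies $\lambda(h^+)\le\hat h\le h^+$ on solvable delete-free instances with $m_p=2$ and $m_e=1$. Solvability is easy to test, so comparing $\hat h$ with $k$ decides $g$-Gap Planning for

$$g(k)=\max\bigl(\{k\}\cup\{m\mid\lambda(m)\le k\}\bigr)=2^{o(k)}.$$

By Theorem 2, this implies FPT = W[1]. In the other direction, if Theorem 4 returns a plan of length $\ell\ge1$, then $w\log_2(\ell/2w)$ lies between $w\log_2(h^+/2w)$ and $h^+$. For a fixed number of effects, every constant multiple of $\log h^+$ can thus be guaranteed up to an additive constant.

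Delete-free actions with two preconditions and one effect are definite Horn clauses with at most three literals. Theorem 2 and Corollary 1 therefore give the same threshold for finding short forward-chaining derivations from such clauses.

Two quantitative questions remain open. At level Some, Theorem 5 gives length $k|V|$, while Proposition 2 excludes $g(k)n^{1/\gamma(k)}$ unless W[1] has randomized FPT algorithms. We do not know whether $g(k)n^{\varepsilon}$ can be reached for every fixed $\varepsilon>0$. At level Exponential, our running time for length $O(2^{\varepsilon k})$ is $n^{O(1/\varepsilon)}$, and we do not know whether this dependence on $\varepsilon$ is the best possible.
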